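# Local Certificates For Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson's certificate for a copositive matrix of order $n$ is a set of vectors which together cover all $2^n-1$ nonempty index sets. We ask how many of these sets really need to be covered. We show that it suffices to cover the singletons and the sets formed by two indices and some of their common neighbours, in a graph defined by the vectors. Such local certificates can be superpolynomially smaller than every certificate of the original kind. If the vectors have at most two nonzero entries, then it suffices to cover the sets of size at most four. This gives a four-point inequality which implies copositivity, extending the sufficient condition of Hoffman and Pereira to arbitrary real entries. Verifying the full covering condition for such vectors is co-NP-complete. If four nonzero entries are allowed, then no size bound independent of $n$ suffices. The case of three nonzero entries is left open.

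**Keywords:** Copositive matrix; Certificate; Hoffman–Pereira matrix; Minimal zeros; co-NP-complete

**Mathematics Subject Classification (2020):** 15B48; 05C50; 68Q17; 90C20

## 1 Introduction

A real symmetric matrix $X$ of order $n$ is called copositive when its quadratic form is nonnegative on the nonnegative orthant. Recognising such matrices is co-NP-complete [13], and so it is of interest to know when copositivity has a proof which is short and easy to verify.

Dickinson [4] introduced a form of proof which applies to every copositive matrix. Say that a vector $\mathbf u$ *covers* an index set $\mathcal I$ if it has a positive entry, is supported in $\mathcal I$, and has $(X\mathbf u)_i\ge0$ for all $i\in\mathcal I$. He showed that $X$ is copositive if and only if every nonempty index set can be covered. As one vector may cover many sets, a few vectors are sometimes enough. However, there remain $2^n-1$ sets to account for.

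For one family in [4] this difficulty disappears. Consider matrices with unit diagonal whose negative entries all equal $-1$. When such a matrix is copositive, it is certified by vectors with at most two nonzero entries, and whether this happens can be read from its principal submatrices of order three [4, Lemma 4.9]. The criterion goes back to Haynsworth and Hoffman [8] and Hoffman and Pereira [11]. This suggests the question considered in this article: *is this due to the special entries, or does the sparsity of the vectors alone allow us to ignore large index sets?*

We are not aware of earlier work on this question. Baek and Vargas [1] recently gave sum-of-squares certificates for the Hoffman–Pereira matrices, whose entries lie in $\{-1,0,1\}$. Blekherman, Dey, Dunbar and Kocuk [2] found ordering conditions on real entries under which a copositive matrix is positive semidefinite plus nonnegative. The class which we obtain allows real entries, and it includes matrices with no such decomposition, for example the Horn matrix.

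Our results are as follows.

1. For any set of vectors, join two indices if some vector is positive in both. Apart from singletons, only sets consisting of two indices and some of their common neighbours need to be covered (Theorem 4.2). This strengthens the main theorem of [4], and the saving is large when common neighbourhoods are small.
2. If every index set of size at most four is covered by a vector with at most two nonzero entries, then $X$ is copositive (Theorem 6.2). This hypothesis is equivalent to an explicit inequality between the entries, and four cannot be replaced by three.
3. The sets which we discard can be the costly ones. Covering them can increase the number of vectors from $O(n^{3/2})$ to $2^{\Omega(\sqrt n)}$, and deciding whether they are covered is co-NP-complete (Theorems 7.1 and 7.2).
4. For every $m$ there is a noncopositive matrix in which all index sets of size at most $m$ are covered by vectors with at most four nonzero entries (Theorem 8.2).

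## 2 Notation

We largely follow [4]. We write $[1{:}n]=\{1,\dots,n\}$, and an *index set* is a nonempty subset of this. The symmetric and the copositive matrices of order $n$ form the sets $\mathcal S^n$ and $\mathcal{COP}^n$. The entries of $X$ are $x_{ij}$. Principal submatrices $X_{\mathcal I}$ and subvectors $\mathbf u_{\mathcal I}$ keep their original indices, and inequalities between vectors or matrices are entrywise. The unit vectors are $\mathbf e_i$, the all ones vector is $\mathbf 1$, and the identity and all ones matrices are $I$ and $E$.

A set $\mathcal U\subseteq\mathbb R^n$ covers an index set if one of its elements does, and it is a *certificate* for $X$ if it covers every index set. Its *width* is the largest value of $|\operatorname{supp}(\mathbf u)|$ for $\mathbf u\in\mathcal U$. The *codegree* of a graph is the largest number of common neighbours of two distinct vertices.

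We use two results from [4], the first of which builds on a theorem of Hadeler [7].

**Lemma 2.1** ([4, Lemma 4.4])**.** *Suppose that all proper principal submatrices of $X\in\mathcal S^n$ are copositive. Then the following are equivalent:*

1. *$X\notin\mathcal{COP}^n$;*
2. *$X$ is nonsingular and $X^{-1}\le 0$;*
3. *no vector covers $[1{:}n]$.*

We call such a matrix *minimally noncopositive*. Every noncopositive matrix has a principal submatrix of this kind.

**Theorem 2.2** ([4, Theorem 4.6])**.** *A symmetric matrix is copositive if and only if it has a certificate.*

## 3 Bridges

In this section we identify pairs of indices which must appear together in a covering vector. The empty matrix is regarded as positive definite.

**Definition 3.1.** Let $X\in\mathcal S^n$, let $r\ne l$ and let $\mathcal T\subseteq[1{:}n]\setminus\{r,l\}$. We call $\mathcal T$ a *bridge from $r$ to $l$* if $X_{\mathcal T}$ is positive definite and there is a vector $\mathbf a\ge\mathbf 0$ with

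$$\operatorname{supp}(\mathbf a)=\mathcal T\cup\{r\},\qquad a_r=1,\qquad (X\mathbf a)_{\mathcal T}=\mathbf 0,\qquad (X\mathbf a)_l<0 .$$

It is *minimal* if no proper subset of it is a bridge from $r$ to $l$.

For example, the empty set is a bridge from $r$ to $l$ exactly when $x_{rl}<0$.

Bridges arise from convex quadratic programs. For $X_{\mathcal T}$ positive definite and $r\notin\mathcal T$, let $\mathbf y(r,\mathcal T)$ minimise $\mathbf y^{\mathsf T}X\mathbf y$ subject to $\mathbf y\ge\mathbf 0$, $y_r=1$ and $\operatorname{supp}(\mathbf y)\subseteq\mathcal T\cup\{r\}$. It is the unique feasible vector with

$$(X\mathbf y)_j\ge0\quad\text{and}\quad y_j(X\mathbf y)_j=0\qquad\text{for all } j\in\mathcal T. \tag{1}$$

In particular, $(X\mathbf y)_r=\mathbf y^{\mathsf T}X\mathbf y$. Furthermore, if $(X\mathbf y)_l<0$ for some $l\notin\mathcal T\cup\{r\}$, then $\mathcal T$ contains a bridge from $r$ to $l$, namely $\operatorname{supp}(\mathbf y)\setminus\{r\}$.

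**Lemma 3.2.** *Let $\mathcal T$ be a bridge from $r$ to $l$.*

1. *$\mathcal T$ contains a bridge from $l$ to $r$. If $\mathcal T$ is minimal, then it is itself a minimal bridge from $l$ to $r$.*
2. *For each $j\in\mathcal T$, the set $\mathcal T\setminus\{j\}$ contains a bridge from $r$ to $j$.*

*Proof.* Let $\mathbf a$ be as in Definition 3.1. For $\mathbf y=\mathbf y(l,\mathcal T)$ we have

$$0>(X\mathbf a)_l=\mathbf y^{\mathsf T}X\mathbf a=(X\mathbf y)_r+\mathbf a_{\mathcal T}^{\mathsf T}(X\mathbf y)_{\mathcal T}\ge(X\mathbf y)_r ,$$

and so $\mathcal T$ contains a bridge from $l$ to $r$. Any such bridge in turn contains a bridge from $r$ to $l$, and hence equals $\mathcal T$ if $\mathcal T$ is minimal.

Now let $j\in\mathcal T$ and $\mathbf y=\mathbf y(r,\mathcal T\setminus\{j\})$. If $(X\mathbf y)_j\ge0$, then both $\mathbf y$ and $\mathbf a$ satisfy (1) for $\mathcal T$. They are then equal, contradicting $y_j=0<a_j$. Therefore $(X\mathbf y)_j<0$, which proves statement 2. □

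We can thus define an undirected graph $B(X)$ on $[1{:}n]$, in which two indices are adjacent when there is a bridge between them. For every index set $\mathcal I$, the graph $B(X_{\mathcal I})$ is a subgraph of $B(X)$.

**Corollary 3.3.** *Let $\Gamma$ be a graph on $[1{:}n]$ which does not contain $B(X)$. Then there are distinct indices $r,l$, nonadjacent in $\Gamma$, with a minimal bridge consisting of common neighbours of $r$ and $l$ in $\Gamma$.*

*Proof.* Among all bridges between pairs which are nonadjacent in $\Gamma$, take one of least cardinality, say $\mathcal T$ from $r$ to $l$. It is minimal. By Lemma 3.2, each $j\in\mathcal T$ is joined to both $r$ and $l$ by smaller bridges, and so is adjacent to both in $\Gamma$. □

The first step of the next proof is a classical fact about minimally noncopositive matrices, see [3, 14]. We include the short argument.

**Lemma 3.4.** *If $X$ is minimally noncopositive, then $B(X)$ is complete.*

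*Proof.* Let $r\neq l$ and $\mathcal T=[1{:}n]\setminus\{r,l\}$. We first show that $X_{\mathcal T}$ is positive definite.

Suppose that $\mathbf z\ne\mathbf 0$ is supported in $\mathcal T$ and $\mathbf z^{\mathsf T}X\mathbf z\le0$. Take $\mathbf v\ge\mathbf 0$ with $\mathbf v^{\mathsf T}X\mathbf v<0$, and choose the sign of $\mathbf z$ so that $\mathbf v^{\mathsf T}X\mathbf z\le0$. The quadratic form is negative on the ray $\{\mathbf v+t\mathbf z:t\ge0\}$, but it is nonnegative on the boundary of the orthant. The ray therefore stays in the orthant, giving $\mathbf z\ge\mathbf 0$ and hence $\mathbf z^{\mathsf T}X\mathbf z=0$. For all $i$ and all $t\ge0$, the vector $\mathbf z+t\mathbf e_i$ lies on the boundary of the orthant, which implies $(X\mathbf z)_i\ge0$. Thus $\mathbf z$ covers $[1{:}n]$, contradicting Lemma 2.1.

Now let $\mathbf y=\mathbf y(r,\mathcal T)$. We have $(X\mathbf y)_{\mathcal T}\ge\mathbf 0$, and $(X\mathbf y)_r=\mathbf y^{\mathsf T}X\mathbf y\ge0$ because $y_l=0$. As $\mathbf y$ does not cover $[1{:}n]$, it follows that $(X\mathbf y)_l<0$. □

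**Lemma 3.5.** *Let $\mathcal T$ be a minimal bridge between $r$ and $l$, and let $\mathcal I=\mathcal T\cup\{r,l\}$. Suppose that all proper principal submatrices of $X_{\mathcal I}$ are copositive. If $\mathbf u$ covers $\mathcal I$, then $u_r>0$ and $u_l>0$.*

*Proof.* We may assume that $\mathcal I=[1{:}n]$. By Lemma 2.1, $X$ is copositive. Let $\mathbf a$ and $\mathbf b$ be the vectors showing that $\mathcal T$ is a bridge from $r$ to $l$ and from $l$ to $r$ respectively. Put $\alpha=\mathbf a^{\mathsf T}X\mathbf a$, $\beta=\mathbf b^{\mathsf T}X\mathbf b$ and $\gamma=-\mathbf a^{\mathsf T}X\mathbf b>0$. Then

$$X\mathbf a=\alpha\mathbf e_r-\gamma\mathbf e_l,\qquad X\mathbf b=\beta\mathbf e_l-\gamma\mathbf e_r .$$

The form is nonnegative on the cone generated by $\mathbf a$ and $\mathbf b$. Hence $\alpha,\beta>0$ and $\delta:=\alpha\beta-\gamma^2\ge0$. The vector $\mathbf c=\beta\mathbf a+\gamma\mathbf b$ is strictly positive and satisfies $X\mathbf c=\delta\mathbf e_r$.

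If $X\mathbf u\ne\mathbf 0$, then $\delta u_r=\mathbf c^{\mathsf T}X\mathbf u>0$. This gives $u_r>0$, and by symmetry $u_l>0$.

If $X\mathbf u=\mathbf 0$, then $0=\mathbf a^{\mathsf T}X\mathbf u=\alpha u_r-\gamma u_l$, so $u_r$ and $u_l$ have the same sign. The vector $\mathbf z=\mathbf u-u_r\mathbf a-u_l\mathbf b$ is supported in $\mathcal T$ and has $X_{\mathcal T}\mathbf z_{\mathcal T}=\mathbf 0$, so $\mathbf z=\mathbf 0$. As $\mathbf u$ has a positive entry, the common sign is positive. □

## 4 Certifying Copositivity Locally

**Definition 4.1.** For $\mathcal U\subseteq\mathbb R^n$, let $\Gamma_{\mathcal U}$ be the graph on $[1{:}n]$ in which distinct $i,j$ are adjacent if $u_i>0$ and $u_j>0$ for some $\mathbf u\in\mathcal U$.

A *spindle* of a graph is either a single vertex, or a set consisting of two distinct vertices and some (possibly none) of their common neighbours.

We call $\mathcal U$ a *local certificate* for $X$ if it covers every spindle of $\Gamma_{\mathcal U}$. Its *codegree* is that of $\Gamma_{\mathcal U}$.

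Every clique is a spindle, and a graph of codegree $c$ has at most $n^22^c$ spindles. We can now give our first main result.

**Theorem 4.2.** *A matrix $X\in\mathcal S^n$ is copositive if and only if it has a local certificate. Moreover, $B(X)$ is a subgraph of $\Gamma_{\mathcal U}$ for every local certificate $\mathcal U$.*

*Proof.* A copositive matrix has a certificate by Theorem 2.2, and this is a local certificate.

Conversely, let $\mathcal U$ be a local certificate. We claim that $B(X_{\mathcal J})\subseteq\Gamma_{\mathcal U}$ whenever all proper principal submatrices of $X_{\mathcal J}$ are copositive. If not, apply Corollary 3.3 to $X_{\mathcal J}$ and the subgraph of $\Gamma_{\mathcal U}$ induced on $\mathcal J$. This gives nonadjacent $r,l\in\mathcal J$ with a minimal bridge $\mathcal T\subseteq\mathcal J$ such that $\mathcal T\cup\{r,l\}$ is a spindle. Some $\mathbf u\in\mathcal U$ covers this spindle, and Lemma 3.5 gives $u_r,u_l>0$. Then $r$ and $l$ are adjacent, a contradiction.

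Suppose that some $X_{\mathcal J}$ is minimally noncopositive. By the claim and Lemma 3.4, $\mathcal J$ is a clique of $\Gamma_{\mathcal U}$. It is therefore covered, contradicting Lemma 2.1. Hence $X$ is copositive, and the claim with $\mathcal J=[1{:}n]$ gives the last statement. □

When $\Gamma_{\mathcal U}$ is complete, every index set is a spindle and we recover Theorem 2.2. At the other extreme, the certificate in [4, Example 4.8] has a path as its graph, so only singletons, pairs and triples of consecutive indices need to be checked.

For sparse matrices, Theorem 4.2 answers our question for every width.

**Corollary 4.3.** *Let $X\in\mathcal S^n$ have at most $\Delta\ge2$ nonzero off-diagonal entries in each row. If every index set of size at most $\Delta^{2k-1}$ is covered by a vector with at most $k$ nonzero entries, then $X$ is copositive.*

*Proof.* We measure distances in the graph of nonzero off-diagonal entries of $X$. Let $\mathbf u$ cover $\mathcal I$ and have at most $k$ nonzero entries. Join two elements of $\operatorname{supp}(\mathbf u)$ if they are at distance at most two, and split $\mathbf u=\sum_t\mathbf u^t$ according to the resulting components.

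The vectors $X\mathbf u^t$ have disjoint supports, so each is nonnegative on $\mathcal I$. Some $\mathbf u^t$ has a positive entry and thus covers $\mathcal I$. Any two indices in its support are at distance at most $2k-2$.

Collect these vectors in $\mathcal U$. The degrees in $\Gamma_{\mathcal U}$ are at most $\Delta+\dots+\Delta^{2k-2}\le\Delta^{2k-1}-2$. All spindles therefore have size at most $\Delta^{2k-1}$, and Theorem 4.2 applies. □

It is noted in [4] that the main obstacle to implementing the method is organising the search through the principal submatrices. If a local certificate of small codegree exists, the following algorithm does this without being given the certificate.

> **Algorithm 1.** Testing copositivity by building the graph of bridges.
>
> **Input:** A rational matrix $X\in\mathcal S^n$ and an integer $c\ge0$.
>
> **Output:** A true statement, which is either
> (i) $X$ is copositive, or
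> (ii) $X$ has no local certificate of codegree at most $c$.
>
> 1. Let $\Gamma$ be the graph on $[1{:}n]$ with no edges.
> 2. While some nonadjacent $r\ne l$ have a bridge consisting of common neighbours in $\Gamma$, add the edge $\{r,l\}$. If the codegree of $\Gamma$ ever exceeds $c$, output (ii) and exit.
> 3. If some clique $\mathcal I$ of $\Gamma$ has $X_{\mathcal I}$ nonsingular with $X_{\mathcal I}^{-1}\le0$, output (ii). Otherwise output (i).

**Corollary 4.4.** *Algorithm 1 is correct, and its running time is at most $2^c$ times a polynomial in the encoding length of $X$.*

*Proof.* We always have $\Gamma\subseteq B(X)$, so an exit in step 2 is justified by Theorem 4.2. If step 3 is reached, then $\Gamma=B(X)$ by Corollary 3.3.

If a clique as described exists, then the vector $-X_{\mathcal I}^{-1}\mathbf 1$ shows that $X$ is not copositive, so (ii) holds. If none exists, then by Lemmas 2.1 and 3.4 no principal submatrix is minimally noncopositive, so (i) holds.

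Fewer than $n^2$ edges are added. Each search examines $O(n^22^c)$ candidates, and each candidate is tested by Gaussian elimination. □

## 5 Minimal Zeros

A *zero* of $X\in\mathcal{COP}^n$ is a nonzero vector $\mathbf v\ge\mathbf 0$ with $\mathbf v^{\mathsf T}X\mathbf v=0$. It is *minimal* if no zero has a support strictly contained in its own. Up to scaling, a certificate contains all the minimal zeros [4, Lemma 5.2]. We now show that local certificates keep this property.

**Lemma 5.1.** *Let $\mathbf v$ be a minimal zero of $X\in\mathcal{COP}^n$. Then $\operatorname{supp}(\mathbf v)$ is a clique of $B(X)$, and every local certificate for $X$ contains a positive multiple of $\mathbf v$.*

*Proof.* Let $\mathcal I=\operatorname{supp}(\mathbf v)$. By Hildebrand's characterisation of minimal zeros [9, Section 3], $X_{\mathcal I}$ is positive semidefinite and its kernel is spanned by $\mathbf v_{\mathcal I}$. Its proper principal submatrices are thus positive definite.

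For distinct $r,l\in\mathcal I$, let $\mathbf y=\mathbf y(r,\mathcal I\setminus\{r,l\})$. Then $(X\mathbf y)_r=\mathbf y^{\mathsf T}X\mathbf y>0$ and $\mathbf v^{\mathsf T}X\mathbf y=0$. Together with (1), this forces $(X\mathbf y)_l<0$. Hence $\mathcal I$ is a clique of $B(X)$.

By Theorem 4.2, any local certificate therefore contains a vector $\mathbf u$ covering $\mathcal I$. We finish as in [4]. From $\mathbf v^{\mathsf T}X\mathbf u=0$ we get $X_{\mathcal I}\mathbf u_{\mathcal I}=\mathbf 0$, so $\mathbf u$ is a multiple of $\mathbf v$, necessarily a positive one. □

## 6 Vectors With Two Nonzero Entries

Spindles can be large even for width two. We will now see that, for this width, the large ones can also be ignored. Let $G_-(X)$ be the graph joining distinct $i,j$ when $x_{ij}<0$. We first dispose of vectors with a negative entry.

**Lemma 6.1.** *If every nonempty subset of an index set $\mathcal I$ is covered by a vector with at most two nonzero entries, then $\mathcal I$ is covered by a nonnegative vector of this kind.*

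*Proof.* We use induction on $|\mathcal I|$. The only case to consider is that $\mathcal I$ is covered by $\mathbf u=\mathbf e_i-t\mathbf e_j$ with $i\ne j$ and $t>0$. By induction, some $\mathbf w\ge\mathbf 0$ with at most two nonzero entries covers $\mathcal I\setminus\{i\}$. Then

$$0\le\mathbf w^{\mathsf T}X\mathbf u=(X\mathbf w)_i-t(X\mathbf w)_j\le(X\mathbf w)_i,$$

and so $\mathbf w$ covers $\mathcal I$. □

We say that $X\in\mathcal S^n$ satisfies the *four-point condition* if its diagonal is nonnegative and

$$x_{rl}\,x_{ij}\ \ge\ \min\{x_{ri}\,x_{lj},\ x_{rj}\,x_{li}\}\qquad\text{whenever } x_{ri},\,x_{rj},\,x_{li},\,x_{lj}<0 . \tag{2}$$

Here $r=l$ and $i=j$ are allowed. The case $i=j$ reads

$$x_{rl}\,x_{ii}\ge x_{ri}\,x_{li}\qquad\text{whenever } x_{ri},\,x_{li}<0 . \tag{3}$$

In this situation $x_{ii}>0$ and $x_{rl}>0$, so $G_-(X)$ has no triangles.

**Theorem 6.2.** *For $X\in\mathcal S^n$ the following are equivalent:*

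1. *every index set of size at most four is covered by a vector with at most two nonzero entries;*
2. *$X$ satisfies the four-point condition.*

*If these hold, then $X$ is copositive and $B(X)=G_-(X)$.*

*Proof.* We first show that 1 implies 2. The singletons are covered, so the diagonal is nonnegative. Let $r,l,i,j$ be as in (2), so that $\{r,l\}$ and $\{i,j\}$ are disjoint. By Lemma 6.1, their union is covered by some $\mathbf u\ge\mathbf 0$ with at most two nonzero entries.

The support of $\mathbf u$ is not contained in $\{r,l\}$, as then $(X\mathbf u)_i<0$. Similarly it is not contained in $\{i,j\}$. By symmetry we may thus take $\mathbf u=\mathbf e_r+t\mathbf e_i$ with $t>0$. Rows $l$ and $j$ give

$$x_{rl}\ge -t\,x_{li}>0,\qquad t\,x_{ij}\ge-x_{rj}>0.$$

Multiplying these gives $x_{rl}x_{ij}\ge x_{rj}x_{li}$, and hence (2).

We next show that 2 implies 1, by considering the subgraph of $G_-(X)$ induced on an index set $\mathcal I$. If it has an isolated vertex $r$, then $\mathbf e_r$ covers $\mathcal I$. If it has a vertex $r$ with exactly one neighbour $i$, then $\mathcal I$ is covered by

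$$\mathbf u=x_{ii}\mathbf e_r-x_{ri}\mathbf e_i. \tag{4}$$

Indeed, $(X\mathbf u)_l=x_{ii}x_{rl}-x_{ri}x_{li}$ vanishes for $l=i$. For any other $l\in\mathcal I$ we have $x_{rl}\ge0$, so the expression is nonnegative if $x_{li}\ge0$, and by (3) also if $x_{li}<0$.

For $|\mathcal I|\le4$, the only remaining triangle-free graph is a cycle $r,i,l,j$. By (2) we may label it so that $x_{rl}x_{ij}\ge x_{rj}x_{li}$. The vector $\mathbf e_r+t\mathbf e_i$ covers $\mathcal I$ provided that

$$\max\left\{\frac{|x_{ri}|}{x_{ii}},\ \frac{|x_{rj}|}{x_{ij}}\right\}\le t\le\min\left\{\frac{x_{rr}}{|x_{ri}|},\ \frac{x_{rl}}{|x_{li}|}\right\}.$$

Such a $t$ exists, as one of the four required inequalities holds by our labelling and the other three are instances of (3).

Now assume the four-point condition. Clearly $G_-(X)\subseteq B(X)$. If the inclusion is strict, then Corollary 3.3 gives $r\ne l$ with $x_{rl}\ge0$, and a bridge $\mathcal T$ from $r$ to $l$ with $x_{rj},x_{lj}<0$ for all $j\in\mathcal T$. As $x_{rl}\ge0$, this bridge is nonempty.

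Choose $i\in\mathcal T$ maximising $x_{li}/x_{ri}$. For all $j\in\mathcal T$ we then have $x_{ri}x_{lj}\le x_{rj}x_{li}$, so (2) gives $x_{rl}x_{ij}\ge x_{ri}x_{lj}$. With $\mathbf a$ as in Definition 3.1, we obtain the contradiction

$$0=x_{rl}(X\mathbf a)_i=x_{rl}x_{ri}+\sum_{j\in\mathcal T}x_{rl}x_{ij}a_j\ \ge\ x_{ri}\Big(x_{rl}+\sum_{j\in\mathcal T}x_{lj}a_j\Big)=x_{ri}(X\mathbf a)_l>0 .$$

Thus $B(X)=G_-(X)$, which has no triangles. By Lemma 3.4, a minimally noncopositive principal submatrix would have order at most two. This is excluded by statement 1 and Lemma 2.1, so $X$ is copositive. □

If the diagonal entries are $1$ and all negative entries are $-1$, then (2) says exactly that $x_{rl}\ge1$ whenever $r$ and $l$ have a common neighbour in $G_-(X)$. This is the condition of [4, Lemma 4.9], and for entries in $\{-1,0,1\}$ it is that of Hoffman and Pereira [11].

For general entries the four-point condition is sufficient but not necessary. Indeed, by Lemma 5.1 it forces all minimal zeros to have at most two nonzero entries. In view of [10], it should be seen as a test for copositivity rather than as a source of new extreme rays.

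**Example 6.3.** Take any $0$–$1$ matrix with no $2\times2$ submatrix of ones, and any $t\ge1$. Form $N$ by replacing its ones with $t$ and its zeros with $1/t$. Then

$$X=\begin{pmatrix}(t^2-1)I+E&-N\\-N^{\mathsf T}&(t^2-1)I+E\end{pmatrix}$$

is copositive. For four distinct indices, the left side of (2) equals $1$, while one of the products on the right has a factor of modulus $1/t$ and so is at most $1$. If an index is repeated, then the left side is at least $t^2$ and the right side is at most $t^2$.

**Example 6.4.** The size four in Theorem 6.2 cannot be lowered. With blocks of order four, let

$$X=\begin{pmatrix}3I+E&-2E\\-2E&3I+E\end{pmatrix}.$$

This satisfies (3), so each index set of size at most three is covered by a unit vector or by a vector of the form (4). However, $X\mathbf 1=-\mathbf 1$.

## 7 The Cost of Covering Every Set

Theorems 4.2 and 6.2 do not say that the given vectors cover the remaining index sets. We will now see how much more this would demand.

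Let $G$ be a graph on $[1{:}n]$ with no cycles of length three or four, and with edge weights $w_{ij}\in(0,1]$. Define $X\in\mathcal S^n$ by

$$x_{rl}=\begin{cases}1&\text{if } r=l,\\ -w_{rl}&\text{if } r,l\text{ are adjacent},\\ w_{ri}w_{li}&\text{if } r\ne l\text{ have the common neighbour } i,\\ 0&\text{otherwise,}\end{cases}$$

and let

$$\mathcal U=\{\mathbf e_r: r\in[1{:}n]\}\cup\{\mathbf e_r+w_{ri}\mathbf e_i: r,i\text{ are adjacent}\}. \tag{5}$$

As $G$ has no cycle of length four, (2) reduces to (3), which holds. By (4), the set $\mathcal U$ covers every index set whose induced subgraph has a vertex of degree at most one. The graph $\Gamma_{\mathcal U}=G$ has codegree at most one and no triangles, so $\mathcal U$ is a local certificate.

Dickinson also gave a refined certificate [4, Theorem 6.5]. It treats separately the sets $\mathcal I$ for which $X_{\mathcal I}$ has no positive off-diagonal entry, and it requires all other sets to be covered. The following bound applies to both forms.

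**Theorem 7.1.** *Let $q$ be a prime power and $n=2(q^2+q+1)$. There is a matrix of order $n$ which has a local certificate of width two, codegree one and cardinality $n(q+2)$, but for which every certificate, refined or not, has at least $2^{q+1}$ vectors.*

*Proof.* Let $G$ be the incidence graph of a projective plane of order $q$. It is $(q+1)$-regular and has girth six. Give all edges the weight $\varepsilon=1/(2n^2)$. Then (5) is the required local certificate.

Let $\mathbf u$ cover some index set, scaled so that $\|\mathbf u\|_\infty=1$. For $i\in\operatorname{supp}(\mathbf u)$ we have $0\le(X\mathbf u)_i\le u_i+n\varepsilon$. All entries of $\mathbf u$ are therefore at least $-1/(2n)$, and $u_r=1$ for some $r$. If $j$ is a neighbour of $r$ with $u_j=0$, then

$$(X\mathbf u)_j\le-\varepsilon\left(1-\tfrac12\right)+n\varepsilon^2<0 .$$

Thus every set covered by $\mathbf u$ contains $r$, and contains exactly those neighbours of $r$ which lie in $\operatorname{supp}(\mathbf u)$. There are at most $2^{n-q-2}$ such sets.

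Any three vertices include two points or two lines, and these give a positive off-diagonal entry. Hence both forms of certificate must cover all sets of size at least three, of which there are at least $2^{n-1}$. □

The next reduction adapts the idea of paths avoiding forbidden pairs, due to Gabow, Maheshwari and Osterweil [6].

**Theorem 7.2.** *Suppose we are given a matrix $X$ with entries in $\{0,\frac14,\pm\frac12,\pm1\}$ which satisfies the four-point condition, together with a rational local certificate $\mathcal U$ of width two. Both of the following problems are co-NP-complete:*

1. *deciding whether $\mathcal U$ is a certificate for $X$;*
2. *deciding whether $X$ has any certificate of width at most two.*

*Proof.* In both cases a negative answer is witnessed by an index set. For the second problem, this witness is checked by considering $O(n^2)$ systems of linear inequalities in two unknowns.

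For hardness, consider a 3-SAT formula with $p\ge3$ clauses. Take vertices $z_1,\dots,z_p$, and put $z_{p+1}=z_1$. For each of the three literals in clause $s$, add a path of length $9p$ from $z_s$ to $z_{s+1}$ with new interior vertices. We call this path a *route*, and give its edges the weight $\frac12$.

Two routes *clash* if they belong to the same clause or to complementary literals. Join each clashing pair by an edge of weight $1$. The ends of these edges are chosen among the vertices in positions $3,6,\dots,9p-3$ of the routes, with each vertex used at most once. This is possible as a route has at most $3p-1$ clashes.

Every cycle in the resulting graph $G$ contains at least two route segments of length three, so $G$ has girth at least six. Let $X$ and $\mathcal U$ be as at the start of this section.

Suppose that $\mathcal U$ does not cover $\mathcal I$. For an edge $\{i,j\}$ of weight $1$ we have $X(\mathbf e_i+\mathbf e_j)\ge\mathbf 0$, so $\mathcal I$ contains no such edge. The subgraph induced on $\mathcal I$ has minimum degree at least two, and thus contains a cycle. This cycle is a union of routes, no two of which clash. It therefore uses one route from each clause, and the corresponding literals can be made true simultaneously. Hence the formula is satisfiable.

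Conversely, suppose that the formula is satisfiable. Choose a true literal in each clause, and let $\mathcal I$ be the union of their routes. Then $\mathcal I$ induces a cycle with weights $\frac12$, and the off-diagonal entries of $X_{\mathcal I}$ are at most $\frac14$.

Let $\mathbf u\ge\mathbf 0$ be supported on at most two elements of $\mathcal I$, with largest entry $u_r=1$. One of the two neighbours $j$ of $r$ on the cycle has $u_j=0$, and then $(X\mathbf u)_j\le-\frac12+\frac14<0$. By Lemma 6.1, $X$ has no certificate of width at most two.

Both problems thus have a positive answer exactly when the formula is unsatisfiable. □

## 8 Vectors With Four Nonzero Entries

Corollary 4.3 and Theorem 6.2 might suggest that for every width it is enough to cover sets of bounded size. We will now show that this is false.

**Lemma 8.1.** *Let $h,k$ be positive integers and $n=h^2$. Let $G$ be a graph on $[1{:}n]$ with adjacency matrix $A$, and put*

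$$X=kn\,I+E-hA .$$

1. *If $G$ has more than $(k+1)h^3/2$ edges, then $X$ is not copositive.*
2. *If the subgraph induced on $\mathcal I$ has a vertex of degree less than $k$, then $\mathcal I$ is covered by a nonnegative vector with at most $k$ nonzero entries.*

*Proof.* If $G$ has $f$ edges, then $\mathbf 1^{\mathsf T}X\mathbf 1=(k+1)h^4-2hf$, which proves statement 1.

For statement 2, let $r$ be such a vertex, let $\mathcal J$ be its set of neighbours in $\mathcal I$, and put

$$\mathbf u=kh\,\mathbf e_r+\sum_{j\in\mathcal J}\mathbf e_j.$$

Every entry of $E\mathbf u$ is at least $kh$. For $i\in\mathcal I\setminus\mathcal J$ we have $(A\mathbf u)_i<k$, and thus $(X\mathbf u)_i>0$. For $i\in\mathcal J$ we have $(A\mathbf u)_i<kh+k$, and thus $(X\mathbf u)_i>kh^2+kh-h(kh+k)=0$. □

Suitable graphs are provided by the deletion method of Erdős [5].

**Theorem 8.2.** *In each of the following cases, for all sufficiently large square numbers $n$, there is a noncopositive integer matrix of order $n$ in which every index set of size at most $m$ is covered by a nonnegative vector with at most $k$ nonzero entries:*

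1. *$k=4$ and $m$ is any fixed number;*
2. *$k\ge5$ is fixed and $m=c_k\,n^{(k-4)/(2k-4)}$, for a suitable constant $c_k>0$.*

*Proof.* Let $n=h^2$ be large enough that $h\ge2k$ and $h\ge2\mathrm em$. Include each possible edge independently with probability $p=2k/h$. The expected number of edges is $kh(n-1)$.

Call a set of $s\le m$ vertices *dense* if it spans at least $t=\lceil ks/2\rceil$ edges. A given set of size $s$ is dense with probability at most

$$\binom{\binom s2}{t}p^t\le\left(\frac{\mathrm e s^2p}{2t}\right)^{t}\le\left(\frac{2\mathrm e s}{h}\right)^{ks/2}.$$

As $\binom ns\le(\mathrm en/s)^s$, the expected number of dense sets of size $s$ is at most $\theta_s^{\,s}$, where

$$\theta_s=\mathrm e\,(2\mathrm e)^{k/2}\,s^{(k-2)/2}\,n^{-(k-4)/4}.$$

Now delete every edge lying within a dense set. The expected number of deleted edges is at most $\sum_{s\le m}s^2\theta_s^{\,s}$. In case 1 this sum does not depend on $n$. In case 2 we choose $c_k$ so that $\theta_s\le\frac12$ for all $s\le m$, and the sum is again bounded.

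Some outcome therefore leaves at least $kh(n-1)-O(1)$ edges, which exceeds $(k+1)h^3/2$ for large $n$. In the remaining graph, every set of $s\le m$ vertices spans fewer than $ks/2$ edges, and so induces a subgraph with a vertex of degree less than $k$. Lemma 8.1 completes the proof. □

**Remark 8.3.** We have not been able to decide whether some fixed size suffices for width three. The graphs needed to apply Lemma 8.1 with $k=3$ and large $m$ do not exist. This is because, for each $\varepsilon>0$, there is a $3$-regular graph contained in every $n$-vertex graph with at least $Cn^{4/3+\varepsilon}$ edges, where $C$ depends only on $\varepsilon$ [12].

## 9 Conclusion

We have shown that the vectors in Dickinson's certificate need only cover the spindles of their own graph. The resulting local certificates still contain the minimal zeros. When their codegree is bounded they can be verified in polynomial time, and they can be far smaller than any full certificate.

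We have also seen that the special entries in [4, Lemma 4.9] are not what makes a local check possible. With at most two nonzero entries per vector, index sets of size at most four suffice for every real symmetric matrix. With four or more nonzero entries no fixed size suffices in general, although one does for matrices with a bounded number of nonzero entries per row. The case of three nonzero entries remains open.
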